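\documentclass[11pt,letterpaper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\p}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bm}[1]{\boldsymbol{#1}}
\newcommand{\sm}{\preceq_{\rm sm}}
\newcommand{\id}[1]{\mathbf{1}_{\{#1\}}}
\renewcommand{\d}{\,\mathrm{d}}

\title{Supermodular ordering of Sarmanov copulas:\\ limits of the Bernoulli representation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A multivariate Sarmanov copula is generated by a latent Bernoulli vector and one kernel per margin. For nonnegative kernels, ordering two latent vectors in the supermodular sense is known to order the copulas. We determine when the converse holds, for kernels that are positive on $(0,1)$ and whose derivatives have limits at the endpoints. It always holds in dimension two, holds in dimension three exactly under an endpoint condition, and holds in dimension four or more only for checkerboard kernels. For concave kernels with the standard normalization, we show that from dimension four on the order determines the kernels. If at least two of these kernels are differentiable, then no finite system of polynomial inequalities describes the order. This applies to the Farlie--Gumbel--Morgenstern (FGM) and Huang--Kotz I families. We give a four-dimensional FGM subfamily whose exact ordering criterion contains a logarithm. Finally, when the dimension is part of the input, comparing an FGM copula with independence is \#P-hard, even with interactions of order at most four.
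\end{abstract}

\noindent\textbf{Keywords}: Sarmanov copulas, Farlie--Gumbel--Morgenstern copulas, Supermodular order, Multivariate Bernoulli distributions, Semialgebraic sets

\section{Introduction}

To compare two dependence models with the same margins, one often asks which of them produces the riskier aggregate. The supermodular order gives an answer that holds for every choice of margins. A function $\psi$ is supermodular if $\psi(\bm x\wedge\bm y)+\psi(\bm x\vee\bm y)\ge\psi(\bm x)+\psi(\bm y)$, or equivalently if its mixed differences in each pair of variables are nonnegative. One writes $\bm U\sm\bm U'$ if $\E[\psi(\bm U)]\le\E[\psi(\bm U')]$ for all bounded Borel supermodular $\psi$; see \cite{MSt} for background.

For bivariate copulas, this is the pointwise order. In higher dimensions it is strictly stronger than the concordance order, which compares lower and upper orthant probabilities. This was shown in \cite{Joe} for $d\ge4$ and in \cite{MSc} for $d=3$. Supermodular comparisons therefore usually rely on a stochastic representation.

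In \cite{BCM}, the authors represent every Farlie--Gumbel--Morgenstern (FGM) copula as the law of a vector $\bm U$ whose components are independent given a Bernoulli vector $\bm I$. For two such vectors, they prove that
\begin{equation}\label{eq:latent}
\bm I\sm\bm I'\quad\Longrightarrow\quad\bm U\sm\bm U'.
\end{equation}
We call \eqref{eq:latent} the \emph{latent criterion}. It was used in \cite{BCMex} to find extremal exchangeable FGM copulas, and extended in \cite{BCLM} to Huang--Kotz I copulas. A related transfer result for the convex order of sums appears in \cite{CMMS}. Blier-Wong \cite{BW} then extended the representation to general Sarmanov kernels, and stated \eqref{eq:latent} in that setting as Theorem 4.\footnote{That theorem assumes that no kernel changes sign. The sign must also be common to all margins, since $g_1\ge0\ge g_2$ reverses the bivariate order. We work with nonnegative kernels.}

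In \cite{BW}, the representation reduces admissibility to finitely many linear inequalities on a Bernoulli probability mass function (pmf). The latent criterion has the same form, and it involves the kernels only through the Bernoulli means. However, the results above give only a sufficient condition, and we know of no converse beyond the elementary bivariate case. Can \eqref{eq:latent} be improved to an equivalence? If not, does some other finite criterion on the Bernoulli laws decide the order?

We show that dimension four is the threshold for both questions. For kernels that are positive on $(0,1)$ and whose derivatives have endpoint limits, Theorem \ref{thm:exact} lists all cases in which the converse holds. For $d\ge4$ only the checkerboard kernels remain, and for these $\bm I$ is a function of $\bm U$.

For concave kernels, normalized as in \cite[Theorem 1]{BW}, the change at $d=4$ is complete. When $d\le3$, the order induced on Bernoulli laws with given means is the same for all such kernels. When $d\ge4$, no two different systems of such kernels induce the same order (Theorem \ref{thm:rigid}). If moreover two of the kernels are differentiable, then the order is not semialgebraic (Theorem \ref{thm:nonalg}). The main tool is an exact ordering criterion for a four-dimensional subfamily. The same tool shows that supermodular comparison is \#P-hard in high dimensions, both for FGM copulas and for their latent vectors (Theorem \ref{thm:hard}).

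Section \ref{sec:latent} recalls the construction and settles the converse of \eqref{eq:latent}. Section \ref{sec:four} derives the exact criterion and its consequences. Section \ref{sec:hard} treats computational complexity, and Section \ref{sec:conclusion} concludes. The proofs of Theorems \ref{thm:exact}--\ref{thm:nonalg} are in Appendix \ref{sec:proofs}.

\section{Sarmanov copulas and the latent criterion}\label{sec:latent}

Throughout, test functions are bounded and Borel, and ``decreasing'' means nonincreasing in each variable. We write $x_\pm=\max(\pm x,0)$ and $[d]=\{1,\dots,d\}$. Integrals without limits are over unit cubes.

\subsection{Multivariate Sarmanov copulas}

We use the notation of \cite{BW}. For $m\in[d]$, fix $\pi_m\in(0,1)$ and two cumulative distribution functions (cdfs) on $[0,1]$ satisfying the calibration condition $(1-\pi_m)F_{m,[0]}(u)+\pi_mF_{m,[1]}(u)=u$. The kernel is $g_m=\pi_m(F_{m,[1]}-F_{m,[0]})$. It is Lipschitz and vanishes at $0$ and $1$. With $\phi_m=g_m'$ and $r_m=\pi_m/(1-\pi_m)$, the two densities are
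$$f_{m,[0]}=1-\phi_m,\qquad f_{m,[1]}=1+\phi_m/r_m,$$
so that $-r_m\le\phi_m\le1$.

Let the variables $U_{m,[i]}\sim F_{m,[i]}$ be independent. For $\bm i\in\{0,1\}^n$ with $n\le d$, and a function $\psi$ on $[0,1]^n$, set
$$\bm U_{[\bm i]}=(U_{1,[i_1]},\dots,U_{n,[i_n]}),\qquad \widehat\psi(\bm i)=\E[\psi(\bm U_{[\bm i]})].$$
Let $\bm I$ be a Bernoulli vector with means $\pi_1,\dots,\pi_d$, independent of these variables. By \cite[Theorem 3]{BW}, the cdf of $\bm U=\bm U_{[\bm I]}$ is the copula $C_{\bm\theta}$ with density
\begin{equation}\label{eq:density}
1+\sum_{S\subseteq[d],\,|S|\ge2}\theta_S\prod_{m\in S}\phi_m,\qquad \theta_S=\E\left[\prod_{m\in S}\frac{I_m-\pi_m}{\pi_m}\right],
\end{equation}
where $\phi_m$ stands for $\phi_m(u_m)$. The pmf of $\bm I$ is an affine function of $\bm\theta$ and is strictly positive at $\bm\theta=\bm0$. Hence the attainable parameters form a polytope $\Theta\subset\mathbb R^{2^d-d-1}$ with $\bm0$ in its interior.

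A random vector is positively supermodular dependent (PSMD) if it dominates, in $\sm$, the vector with the same margins and independent components. We write
$$\mathcal P=\{\bm\theta\in\Theta: C_{\bm\theta}\text{ is PSMD}\}.$$

\begin{definition}
The kernel $g_m$ is \emph{regular} if $g_m>0$ on $(0,1)$ and a version of $\phi_m$ has limits $\phi_m(0+)$ and $\phi_m(1-)$. It is \emph{anchored} if, in addition, $\phi_m(0+)=1$ and $\phi_m(1-)=-r_m$. It is a \emph{checkerboard} kernel if $g_m(u)=\min\{u,r_m(1-u)\}$.
\end{definition}

Anchoring means that $f_{m,[0]}(0+)=f_{m,[1]}(1-)=0$, so that extreme observations reveal the latent state in the limit. An anchored kernel satisfies
\begin{equation}\label{eq:gamma}
g_m(u)\ge\gamma\,u(1-u),\qquad u\in[0,1],
\end{equation}
for some $\gamma>0$. For the pair of cdfs constructed in \cite[Theorem 1]{BW}, the essential extrema of $\phi_m$ are $1$ and $-r_m$. With this standard normalization, every nonzero concave kernel is anchored.

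We will use two symmetries. First, $\sm$ is preserved by taking margins and by appending the same independent components to both vectors. Second, the \emph{reflection} $(\bm I,\bm U)\mapsto(\bm1-\bm I,\bm1-\bm U)$ replaces $\pi_m$ by $1-\pi_m$ and $g_m(u)$ by $g_m(1-u)/r_m$. It preserves $\sm$, concavity and the three properties just defined.

The second part of the next lemma is an $L^1$ Poincar\'e inequality, obtained by the usual tensorization argument.

\begin{lemma}\label{lem:basic}
Assume that the kernels are nonnegative.
\begin{enumerate}[label=(\roman*)]
\item If $h$ is decreasing on $[0,1]$, then $\int h\phi_m\ge0$. If $\psi$ is supermodular, then $\int\psi\phi_m\d u_m$ is decreasing in the remaining variables.
\item Let $X_1,\dots,X_n$ be independent, with continuous cdfs $R_m$ on $[0,1]$ such that $R_m(1-R_m)\le Lg_m$. For every decreasing $J$,
$$\E\big|J(\bm X)-\E[J(\bm X)]\big|\le2L\sum_{m=1}^n\int\E[J(X_1,\dots,X_{m-1},u,X_{m+1},\dots,X_n)]\,\phi_m(u)\d u.$$
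\end{enumerate}
\end{lemma}

\begin{proof}
The set $\{h>z\}$ is an initial interval, of length $x_z$ say. Thus $\int h\phi_m=\int_{\mathbb R}g_m(x_z)\d z\ge0$. If $\psi$ is supermodular and $\bm v\le\bm v'$, then $\psi(\cdot,\bm v)-\psi(\cdot,\bm v')$ is decreasing, which gives (i).

For (ii), let $\bm X'$ be an independent copy of $\bm X$. For decreasing $h$,
$$\E|h(X_m)-h(X_m')|=2\int_{\mathbb R}R_m(x_z)(1-R_m(x_z))\d z\le2L\int h\phi_m.$$
The left side of (ii) is at most $\E|J(\bm X)-J(\bm X')|$. Pass from $\bm X$ to $\bm X'$ one coordinate at a time, and apply this bound conditionally on the other coordinates.
\end{proof}

Part (i) contains \eqref{eq:latent}. Indeed, for supermodular $\psi$,
\begin{equation}\label{eq:J}
\widehat\psi(\bm i,1)-\widehat\psi(\bm i,0)=\widehat J(\bm i),\qquad\text{where }J=\pi_d^{-1}\int\psi\phi_d\d u_d\text{ is decreasing}.
\end{equation}
Since $F_{m,[1]}\ge F_{m,[0]}$, the function $\widehat J$ is increasing. The same holds for each coordinate, so $\widehat\psi$ is supermodular.

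\subsection{Main result: exactness of the latent criterion}

We say that the latent criterion is \emph{exact} if the converse of \eqref{eq:latent} holds for all Bernoulli vectors with means $\pi_1,\dots,\pi_d$.

\begin{theorem}\label{thm:exact}
Assume that the kernels are regular.
\begin{enumerate}[label=(\roman*)]
\item If $d=2$, the latent criterion is exact.
\item If $d=3$, it is exact if and only if every kernel is anchored.
\item If $d\ge4$, it is exact if and only if every kernel is a checkerboard kernel.
\end{enumerate}
Whenever it is not exact, the family contains a PSMD copula whose latent vector is not PSMD.
\end{theorem}

\begin{example}[FGM and Huang--Kotz I]
The kernel $g(u)=u(1-u^p)$, with $p>0$ and $\pi=p/(p+1)$, is concave and anchored. The case $p=1$ is FGM. The latent criterion is exact if and only if $d\le3$.
\end{example}

\begin{example}[Huang--Kotz II and Bairamov--Kotz--Bek\c{c}i]
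The kernel $g(u)=u(1-u^p)^q$, with $p>0$ and $q>1$, is regular. It is not anchored, because $\phi(1-)=0$. The latent criterion is exact only for $d=2$.
\end{example}

\begin{remark}
Exchangeability does not restore the converse. Let $d=4$, and let all margins share one mean and one anchored kernel that is not a checkerboard kernel. The proof of (iii) gives a PSMD copula for which $\E[(I_1+\dots+I_4-2)_+]$ is strictly smaller than under independence. Averaging the law of $\bm I$ over permutations preserves both properties.
\end{remark}

\section{The supermodular order in dimension four and higher}\label{sec:four}

We now find a subfamily on which the order can be computed exactly. The idea is to use two auxiliary coordinates to pass from supermodular test functions to nonnegative decreasing ones.

\subsection{Reduction to decreasing functions}

Call a bounded function $w$ on $[0,1]^n$ \emph{lower-positive} if $\int Hw\ge0$ for every decreasing $H\ge0$. Let $d=n+2$, and let $w$ be a linear combination of the products $\prod_{m\in S}\phi_m$ with $S\subseteq[n]$, including the constant. For $M\ge0$, define
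\begin{equation}\label{eq:sigma}
\sigma_{w,M}=\phi_{n+1}\left\{\phi_{n+2}\,w+M(1-\phi_{n+2})\sum_{m=1}^n\phi_m\right\}.
\end{equation}
Every term has at least two factors. Hence $1+\varepsilon\sigma_{w,M}$ has the form \eqref{eq:density}, with $\bm\theta\in\Theta$, for all small $\varepsilon>0$. Whether this copula is PSMD does not depend on $\varepsilon$.

\begin{proposition}\label{prop:embed}
Assume that the kernels are anchored and satisfy \eqref{eq:gamma} with a common $\gamma$. If the copula with density $1+\varepsilon\sigma_{w,M}$ is PSMD, then $w$ is lower-positive. The converse holds whenever $M\ge2\|w\|_\infty/\gamma$.
\end{proposition}

\begin{proof}
Write $\Sigma=\phi_1+\dots+\phi_n$. Suppose that the copula is PSMD, and let $H\ge0$ be smooth and decreasing on $[0,1]^n$. If $L$ bounds the absolute values of its mixed second derivatives, then
$$\psi(\bm u)=\id{u_{n+1}\le1/2}\id{u_{n+2}\le\delta}H(u_1,\dots,u_n)+L\sum_{j<m\le n}u_ju_m$$
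is supermodular. The last sum integrates to zero against $\sigma_{w,M}$, since $\int\phi_{n+1}=0$. Therefore
$$0\le\int\psi\sigma_{w,M}=g_{n+1}(1/2)\left\{g_{n+2}(\delta)\int Hw+M(\delta-g_{n+2}(\delta))\int H\Sigma\right\}.$$
Anchoring gives $g_{n+2}(\delta)/\delta\to1$ as $\delta\downarrow0$, so $\int Hw\ge0$. A general $H$ can be extended to $\mathbb R^n$ by projecting its argument onto the cube, and then mollified. This preserves its sign and monotonicity and approximates it in $L^1$. Hence $w$ is lower-positive.

Conversely, let $w$ be lower-positive and $\psi$ supermodular. Define
$$J=\int\psi\phi_{n+1}\d u_{n+1},\qquad H_1=\int J\d u_{n+2},\qquad H_0=\int J\,(1-\phi_{n+2})\d u_{n+2}.$$
By Lemma \ref{lem:basic}(i), these functions are decreasing and $H_1\ge H_0$. Let $c=\int H_0$. The function $(H_1-c)_+$ is nonnegative and decreasing, and it differs from $H_1-H_0=(H_1-H_0)_+$ by at most $|H_0-c|$. Thus
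$$\int\psi\sigma_{w,M}=\int(H_1-H_0)w+M\int H_0\Sigma\ge-\|w\|_\infty\int|H_0-c|+M\int H_0\Sigma.$$
Lemma \ref{lem:basic}(ii), with uniform variables, gives $\int|H_0-c|\le(2/\gamma)\int H_0\Sigma$. The right side is therefore nonnegative.
\end{proof}

For functions of product form, one test function decides lower-positivity. The proof uses Harris's inequality: under a product probability measure, two decreasing functions have nonnegative covariance \cite{Harris,EPW}.

\begin{proposition}\label{prop:product}
Let $a$ on $[0,1]$ and $b$ on $[0,1]^q$ be bounded and decreasing, with $\int a=s>0$ and $\int b=t>0$. Let $k\ge0$, and assume that $q=1$ or $k=0$. Then $w(x,\bm y)=a(x)b(\bm y)-k$ is lower-positive if and only if
$$\iint\max\{a_-(x)b_-(\bm y),k\}\d x\d\bm y\le st.$$
\end{proposition}

\begin{proof}
The indicator $H$ of $\{a_-b_-\le k\}$ is decreasing, and
$$\int Hw=st-k-\int(a_-b_--k)_+=st-\int\max(a_-b_-,k).$$
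This proves necessity.

For sufficiency, let $H\ge0$ be decreasing. Set $\alpha_\pm=\int a_\pm$, $\beta_\pm=\int b_\pm$ and $\bar H=(\alpha_+\beta_+)^{-1}\int Ha_+b_+\ge0$. Since $a_+$ is decreasing and $a_-$ is increasing, Harris's inequality gives
$$\int ha_-\le\alpha_-\int h\le\frac{\alpha_-}{\alpha_+}\int ha_+$$
for decreasing $h$, and likewise for $b$. Consequently,
\begin{equation}\label{eq:harris}
\int Ha_-b_+\le\alpha_-\beta_+\bar H,\qquad\int Ha_+b_-\le\alpha_+\beta_-\bar H.
\end{equation}

Let $v=(k-a_-b_-)_+$. We claim that $\int Hv\le\bar H\int v$. This is trivial if $k=0$, so let $q=1$. The intervals $\{a>0\}$ and $\{b>0\}$ split the square into four rectangles, some possibly empty. Let $H_Q$ be the average of $H$ on $Q=\{a>0\}\times\{b>0\}$. Harris's inequality on $Q$ gives $H_Q\le\bar H$. On $Q$ and on each of the two adjacent rectangles, $v$ equals $k$ and the average of $H$ is at most $H_Q$. On the fourth rectangle, $H\le H_Q$ pointwise. The claim follows.

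Finally, $w\ge a_+b_+-a_+b_--a_-b_+-v$. By \eqref{eq:harris} and the claim,
\[
\int Hw\ge\bar H\left(st-\alpha_-\beta_--\int v\right)=\bar H\left(st-\int\max(a_-b_-,k)\right)\ge0.\qedhere
\]
\end{proof}

\subsection{An exact criterion in four dimensions}

Let $\xi_m=-\phi_m(V_m)$, where the $V_m$ are independent standard uniform variables. For a concave kernel, $\phi_m$ is decreasing. The two propositions then apply to $w=(s+\phi_1)(t+\phi_2)-k$ and give the following criterion. Any coordinates beyond the fourth are independent of the others.

\begin{corollary}\label{cor:criterion}
Let $d\ge4$, and let the kernels be concave and anchored. Fix $s,t>0$ and $k\ge0$. For small $\varepsilon>0$, consider the copula with density
\begin{equation}\label{eq:family}
1+\varepsilon\Big[\phi_3\phi_4\big\{(s+\phi_1)(t+\phi_2)-k\big\}+M\phi_3(1-\phi_4)(\phi_1+\phi_2)\Big].
\end{equation}
If it is PSMD for some $M\ge0$, then
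\begin{equation}\label{eq:criterion}
\E\big[\max\{(\xi_1-s)_+(\xi_2-t)_+,\,k\}\big]\le st.
\end{equation}
Conversely, \eqref{eq:criterion} implies that it is PSMD for every $M\ge2\|w\|_\infty/\gamma$.
\end{corollary}

\begin{example}[FGM]\label{ex:fgm}
Take $\phi_m=1-2u_m$, so that $\gamma=1$ and $\xi_m$ is uniform on $[-1,1]$. Let $s,t\in(0,1)$, $\ell=(1-s)(1-t)$ and $0\le k\le\ell$. Then $\|w\|_\infty\le4$, and we may fix $M=8$ and $\varepsilon=1/36$. On $(0,\ell)$, the product $(\xi_1-s)_+(\xi_2-t)_+$ has density $z\mapsto\frac14\log(\ell/z)$. By integration, the FGM copula \eqref{eq:family} is PSMD if and only if
\begin{equation}\label{eq:log}
k+\frac1{16}\left(\ell^2-4k\ell+3k^2+2k^2\log\frac{\ell}{k}\right)\le st,
\end{equation}
where the logarithmic term is zero at $k=0$.
\end{example}

\begin{example}[Three different orders]
In Example \ref{ex:fgm}, take $d=4$, $k=0$ and $s=t$. By \eqref{eq:log}, the copula is PSMD if and only if $s\ge3-2\sqrt2\approx0.172$.

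By Theorem \ref{thm:exact}, the latent vector is PSMD exactly when the checkerboard copula with the same parameters is. For that copula, $\gamma=1$ and $\xi_m$ is uniform on $\{-1,1\}$. Thus \eqref{eq:criterion} shows that the latent vector is PSMD if and only if $s\ge1/3$.

The FGM copula dominates independence in the concordance order for every $s\in(0,1)$. Indeed, both terms in the square brackets of \eqref{eq:family} have nonnegative integrals over lower orthants. With $\bar u_m=1-u_m$, the integral of their sum over an upper orthant is
$$g_3g_4(s\bar u_1-g_1)(s\bar u_2-g_2)+8g_3(\bar u_4+g_4)(g_1\bar u_2+\bar u_1g_2)\ge0.$$
The latent, supermodular and concordance orders are therefore all different on four-dimensional FGM copulas.
\end{example}

\subsection{Recovery of the kernels and absence of a finite criterion}

Condition \eqref{eq:criterion} depends on the laws of the $\xi_m$. These laws can in fact be read from the boundary of $\mathcal P$.

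\begin{theorem}\label{thm:rigid}
Let $d\ge4$, and let $(g_m)$ and $(\tilde g_m)$ be two systems of concave anchored kernels with the same means $\pi_1,\dots,\pi_d$. If they have the same set $\mathcal P$, then $g_m=\tilde g_m$ for all $m$.
\end{theorem}

Thus a criterion that uses only the Bernoulli laws can be necessary and sufficient for at most one system of concave anchored kernels with given means. One might still hope for a finite criterion tailored to each system. Recall that a set is \emph{semialgebraic} if it is a finite Boolean combination of sets defined by polynomial inequalities with real coefficients.

\begin{theorem}\label{thm:nonalg}
Let $d\ge4$. If the kernels are concave and anchored, and at least two of them are differentiable on $(0,1)$, then $\mathcal P$ is not semialgebraic. In particular, for FGM and Huang--Kotz I copulas, $\mathcal P$ is a polytope when $d\le3$ and is not semialgebraic when $d\ge4$.
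\end{theorem}

Projections of semialgebraic sets are semialgebraic. Under these assumptions, no finite linear or semidefinite program describes $\mathcal P$, even with auxiliary variables.

\begin{remark}
The differentiability assumption cannot simply be dropped. If every kernel has finitely many linear pieces, then \eqref{eq:density} is constant on the cells of a finite grid. The cell averages of supermodular functions are exactly the supermodular functions on that grid. These form a polyhedral cone, so $\mathcal P$ is a polytope.
\end{remark}

\section{Complexity in high dimensions}\label{sec:hard}

In high dimensions, one usually keeps only a few interactions of low order. Let $\pi_m=1/2$ for all $m$. The latent pmf is $2^{-d}\{1+\sum_S\theta_S\prod_{m\in S}(2i_m-1)\}$, so $\sum_S|\theta_S|\le1$ guarantees admissibility. The ordering problem is hard even in this case.

\begin{theorem}\label{thm:hard}
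Consider inputs consisting of $d$ and a list of the nonzero parameters $\theta_S$, which are rational, written in binary, and satisfy $2\le|S|\le4$ and $\sum_S|\theta_S|\le1$. Deciding whether the FGM copula $C_{\bm\theta}$ is PSMD is \#P-hard under polynomial-time Turing reductions. The same holds for deciding whether its latent vector is PSMD.
\end{theorem}

\begin{proof}
By Theorem \ref{thm:exact}, the second problem is the first with the kernel $\min(u,1-u)$ in place of $u(1-u)$. We treat both kernels together. Given positive integers $n_1,\dots,n_q$, let $W=\sum_jn_j\xi_j$ and $B(t)=\E[(W-t)_+]$. Computing $\p(W>t)$ for rational $t$ is \#P-hard in both cases. For FGM, it amounts to computing the volume of a cube cut by a half-space. For the checkerboard kernel, it amounts to counting the solutions of a $0$--$1$ knapsack inequality. See \cite{DF} for both problems.

For rational $t,z>0$, put $s=z/(1+z)$ and
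$$w=(s+\phi_1)\Big(t+\sum_{j=1}^qn_j\phi_{j+1}\Big),\qquad M=4\Big(t+\sum_{j=1}^qn_j\Big).$$
The function \eqref{eq:sigma} has $O(q)$ terms, each of order at most four. Dividing by the sum of the absolute coefficients gives a valid input with $d=q+3$. By Propositions \ref{prop:embed} and \ref{prop:product}, the answer is yes if and only if $\E[(\xi_1-s)_+]B(t)\le st$. For the two kernels, this reads
$$B(t)\le4tz(1+z)\qquad\text{and}\qquad B(t)\le2tz,$$
respectively. Since $0\le B(t)\le\sum_jn_j$, bisection in $z$ computes $N$ binary digits of $B(t)$ with a number of queries polynomial in $N$ and the input length.

In the two cases, $B(t)$ equals
$$\frac{\sum_{\bm e\in\{-1,1\}^q}e_1\cdots e_q\,(\bm e\cdot\bm n-t)_+^{q+1}}{2^q(q+1)!\,n_1\cdots n_q}\qquad\text{and}\qquad2^{-q}\sum_{\bm e\in\{-1,1\}^q}(\bm e\cdot\bm n-t)_+.$$
It is thus rational with a known denominator of polynomial length, and rounding recovers it exactly. By symmetry, $B(-t)=B(t)+t$. Between consecutive integers, $B$ is a polynomial of degree at most $q+1$. Interpolation at $q+2$ points therefore gives its right derivative $-\p(W>t)$ at any rational $t$.
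\end{proof}

For comparison, the density of an FGM copula is affine in each variable, and so are the ratios of its orthant probabilities to those under independence. A failure of admissibility or of positive orthant dependence is therefore witnessed by one vertex of the cube, and both of these properties are in coNP.

\section{Conclusion}\label{sec:conclusion}

For regular kernels, we have determined exactly when the ordering theorem of \cite{BW} can be made an equivalence. For FGM and Huang--Kotz I copulas, the Bernoulli representation decides the supermodular order up to dimension three. From dimension four on, their parameter set is still a polytope, but their order has no finite algebraic description.

Some questions remain. Corollary \ref{cor:criterion} covers only a subfamily, and we do not have a formula for all of $\mathcal P$, even for FGM copulas with $d=4$. Our proofs of Theorems \ref{thm:rigid} and \ref{thm:nonalg} use concavity, so they do not cover Huang--Kotz II kernels. We also do not know whether Theorem \ref{thm:hard} holds with interactions of order at most three.

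\appendix

\section{Omitted proofs}\label{sec:proofs}

\begin{proof}[Proof of Theorem \ref{thm:exact}]
\emph{Step 1: the exact cases.} Suppose that $\bm U\sm\bm U'$. If $d=2$, then $0\le C_{\theta'}-C_\theta=(\theta'-\theta)g_1g_2$, so $\E[I_1I_2]\le\E[I_1'I_2']$. Every supermodular function on $\{0,1\}^2$ is an affine function plus a nonnegative multiple of $i_1i_2$. This proves (i).

Let $d=3$, with anchored kernels. For $S\subseteq[3]$, the function $\psi=\prod_{m\in S}\id{u_m\le\delta}/F_{m,[1]}(\delta)$ is supermodular. Since $F_{m,[0]}(\delta)=o(\delta)$ and $F_{m,[1]}(\delta)\ge\delta$, we have $\widehat\psi(\bm i)\to\prod_{m\in S}i_m$ as $\delta\downarrow0$. Hence $\E[\prod_SI_m]\le\E[\prod_SI_m']$. By reflection, the same holds for $\prod_S(1-I_m)$.

These inequalities imply $\bm I\sm\bm I'$. This fact is known \cite{HXR,MeS}, and we recall the argument. Expand a supermodular function on $\{0,1\}^3$ as a multilinear polynomial in the $i_m$, and also in the $1-i_m$. In both expansions the quadratic coefficients are mixed differences, hence nonnegative. The two cubic coefficients are opposite, so one expansion has only nonnegative coefficients of order at least two.

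For checkerboard kernels, in any dimension, $I_m=\id{U_m\le\pi_m}$ almost surely. Applying a decreasing map in every coordinate preserves $\sm$, so the criterion is exact.

\medskip
\emph{Step 2: a source of counterexamples.} For $f$ on $\{0,1\}^d$, write $\Delta f(\bm i)=f(\bm i,1)-f(\bm i,0)$. Suppose that a linear functional $\mathcal L$ on functions on $\{0,1\}^{d-1}$ vanishes on constants and satisfies
\begin{equation}\label{eq:L}
\mathcal L(\widehat J)\ge0\ \text{ for all decreasing }J,\qquad\mathcal L(\Delta f_*)<0\ \text{ for some supermodular }f_*.
\end{equation}
Let $\bm I^\perp$ have independent components with means $\pi_m$. If $f$ is affine, then $\Delta f$ is constant. So for small $\varepsilon>0$, the formula $\E[f(\bm I)]=\E[f(\bm I^\perp)]+\varepsilon\mathcal L(\Delta f)$ defines a Bernoulli law with the same means. Its copula is PSMD by \eqref{eq:J}, while $f_*$ shows that $\bm I$ is not PSMD. Appending independent coordinates extends the counterexample to every higher dimension.

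It therefore suffices to find $\mathcal L$ in two cases: $d=3$ with a kernel that is not anchored, and $d=4$ with anchored kernels that are not all checkerboard kernels.

\medskip
\emph{Step 3: a kernel that is not anchored.} Let $d=3$. By relabelling and reflection, assume that $f_{2,[0]}(0+)>0$. Since $g_2\ge0$, we also have $f_{2,[0]}(1-)\ge1$. Choose $\eta\in(0,1/4)$ and $c>0$ such that
$$f_{2,[0]}\ge c\ \text{ on }(0,2\eta)\cup(1-2\eta,1),\qquad g_2\ge c\ \text{ on }[\eta,1-\eta].$$

First let $J$ be a decreasing indicator function on $[0,1]^2$. Set $x(v)=\int J(u,v)\d u$ and $y(u)=\int J(u,v)\d v$, and define
\begin{align*}
\alpha&=\pi_1\{\widehat J(1,0)-\widehat J(0,0)\}=\int g_1(x(v))f_{2,[0]}(v)\d v,\\
\beta&=\pi_2\{\widehat J(0,1)-\widehat J(0,0)\}=\int g_2(y(u))f_{1,[0]}(u)\d u.
\end{align*}
Take $v'\in(\eta,2\eta)$ and $v\in[2\eta,1-2\eta]$. If $x(v)<u<x(v')$, then $v'\le y(u)\le v$, so $g_2(y(u))\ge c$. As $-\phi_1\le f_{1,[0]}$, it follows that
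$$g_1(x(v))-g_1(x(v'))\le\int_{x(v)}^{x(v')}f_{1,[0]}(u)\d u\le\beta/c.$$
Averaging over $v'$ gives $g_1(x(v))\le\alpha/(c\eta)+\beta/c$ on $[2\eta,1-2\eta]$. The integral of $g_1(x(v))$ over the rest of $[0,1]$ is at most $\alpha/c$. Since $f_{2,[1]}\le1/\pi_2$,
$$\pi_1\{\widehat J(1,1)-\widehat J(0,1)\}=\int g_1(x(v))f_{2,[1]}(v)\d v\le\frac{\alpha+\alpha/\eta+\beta}{c\pi_2}.$$

Thus there is a constant $K$, independent of $J$, such that $\mathcal L(\widehat J)\ge0$ for
$$\mathcal L(h)=K\{h(1,0)+h(0,1)-2h(0,0)\}-\{h(1,1)-h(0,1)\}.$$
Since $\mathcal L$ vanishes on constants, integration over level sets extends this to all decreasing $J$. For $f_*=i_1i_2i_3$, we have $\mathcal L(\Delta f_*)=-1$. Hence \eqref{eq:L} holds.

\medskip
\emph{Step 4: anchored kernels in dimension four.} Assume that $g_1$ is not a checkerboard kernel. Then
$$\omega:=\p(U_{1,[0]}\le U_{1,[1]})>0.$$
Otherwise, by independence, a point would separate the supports of the two variables. Calibration would then make $U_{1,[1]}$ uniform on $(0,\pi_1)$ and $U_{1,[0]}$ uniform on $(\pi_1,1)$, which is the checkerboard case.

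For $h$ on $\{0,1\}^3$, with $|\bm i|=i_1+i_2+i_3$, put
$$e_0(h)=\sum_{|\bm i|=1}\{h(\bm i)-h(000)\},\qquad e_1(h)=\sum_{|\bm i|=2}\{h(111)-h(\bm i)\}.$$
Let $J$ be decreasing on $[0,1]^3$ and $h=\widehat J$, so that every summand is nonnegative. The densities $f_{m,[i]}$ are bounded, so \eqref{eq:gamma} gives $F_{m,[i]}(1-F_{m,[i]})\le Lg_m$ for some $L$. By Lemma \ref{lem:basic}(ii),
$$\E|J(\bm U_{[000]})-h(000)|\le2Le_0(h),\qquad\E|J(\bm U_{[111]})-h(111)|\le2Le_1(h).$$
The laws of $\bm U_{[010]}$ and $\bm U_{[000]}$ admit an ordered coupling. Under it, the mean absolute difference of the values of $J$ is $h(010)-h(000)\le e_0(h)$. The same argument applies to $\bm U_{[111]}$ and $\bm U_{[110]}$. Therefore
$$\E|J(\bm U_{[010]})-h(000)|\le(2L+1)e_0(h),\qquad\E|J(\bm U_{[110]})-h(111)|\le(2L+1)e_1(h).$$

Now return to the original independent variables. The vectors $\bm U_{[010]}$ and $\bm U_{[110]}$ share their last two coordinates. On an event of probability $\omega$, we thus have $J(\bm U_{[010]})\ge J(\bm U_{[110]})$, and hence
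$$h(111)-h(000)\le|h(111)-J(\bm U_{[110]})|+|J(\bm U_{[010]})-h(000)|.$$
Integrating over this event gives
$$\mathcal L(h):=(2L+1)\{e_0(h)+e_1(h)\}-\omega\{h(111)-h(000)\}\ge0.$$
The function $f_*=(i_1+\dots+i_4-2)_+$ is supermodular, and $\Delta f_*=\id{|\bm i|\ge2}$. Both $e_0$ and $e_1$ vanish on this function, so $\mathcal L(\Delta f_*)=-\omega<0$. Hence \eqref{eq:L} holds.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:rigid}]
For $s,t>0$ and $k\ge0$, define
$$G(s,t,k)=\E\big[\max\{(\xi_1-s)_+(\xi_2-t)_+,k\}\big]-st,\qquad\mathcal T=\{G\le0\}.$$
By Corollary \ref{cor:criterion}, $(s,t,k)\in\mathcal T$ if and only if the parameter vector of \eqref{eq:family} lies in $\mathcal P$ for some $M\ge0$ and $\varepsilon>0$. Thus $\mathcal P$ determines $\mathcal T$.

Write $A_m(s)=\E[(\xi_m-s)_+]$ and $p_m(s)=\p(\xi_m>s)$. By anchoring, the essential supremum of $\xi_m$ is $r_m$. Hence $A_m(s)/s$ is a continuous decreasing bijection from $(0,r_m)$ onto $(0,\infty)$. The equation
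\begin{equation}\label{eq:curve}
A_1(s)A_2(t)=st
\end{equation}
therefore defines a bijection $t=t^*(s)$ from $(0,r_1)$ onto $(0,r_2)$. It satisfies $t^*(s)=\min\{t:(s,t,0)\in\mathcal T\}$.

The function $G$ is locally Lipschitz, and it increases in $k$ with slope at least $\p(\xi_1\le0)>0$. Whenever $A_1(s)A_2(t)\le st$, it has a unique zero in $k$, namely
$$k^*(s,t)=\max\{k:(s,t,k)\in\mathcal T\}.$$
The function $k^*$ is locally Lipschitz on this domain and vanishes on the curve \eqref{eq:curve}.

For all but countably many $s\in(0,r_1)$, the point $s$ is not an atom of $\xi_1$ and $t=t^*(s)$ is not an atom of $\xi_2$. Fix such an $s$, and abbreviate $A_1=A_1(s)$, $A_2=A_2(t)$, $p_1=p_1(s)$ and $p_2=p_2(t)$. For almost every outcome and all small enough $x,y,k\ge0$, the maximum in $G(s+x,t+y,k)$ equals $(\xi_1-s-x)(\xi_2-t-y)$ if $\xi_1>s$ and $\xi_2>t$. It equals $k$ otherwise. Dominated convergence gives
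$$G(s+x,t+y,k)=-(t+p_1A_2)x-(s+p_2A_1)y+(1-p_1p_2)k+o(x+y+k).$$
The right partial derivatives of $k^*$ at $(s,t)$ therefore exist. Using \eqref{eq:curve}, they satisfy
$$\partial_s^+k^*-t=\frac{p_1(A_2+tp_2)}{1-p_1p_2},\qquad t\,\partial_t^+k^*=\frac{A_1(A_2+tp_2)}{1-p_1p_2}.$$
Dividing, we obtain
\begin{equation}\label{eq:recover}
\left.\frac{\partial_s^+k^*(s,t)-t}{t\,\partial_t^+k^*(s,t)}\right|_{t=t^*(s)}=\frac{p_1(s)}{A_1(s)}=-(\log A_1)'(s).
\end{equation}

The left side is determined by $\mathcal P$, and $\log A_1$ is locally Lipschitz on $(0,r_1)$. Any two coordinates can play the roles of $1$ and $2$. Two systems with the same $\mathcal P$ therefore satisfy $\tilde A_m=c_mA_m$ on $(0,r_m)$, for constants $c_m>0$. They also share the curves \eqref{eq:curve}, so $c_jc_m=1$ for all $j\ne m$. Considering three indices gives $c_m=1$ for all $m$.

Thus $\xi_m$ and $\tilde\xi_m$ have the same law on $(0,\infty)$. Reflection replaces $\xi_m$ by $-\xi_m/r_m$ in law, so the same argument shows that the laws agree on $(-\infty,0)$. The laws are therefore equal. The increasing functions $-\phi_m$ and $-\tilde\phi_m$ are quantile functions of this common law, so they agree almost everywhere. Hence $g_m=\tilde g_m$.
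\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:nonalg}]
We use three standard facts; see \cite{BCR,DM}.
\begin{enumerate}[label=(\alph*)]
\item A set defined from semialgebraic sets by a first-order formula over the real field is semialgebraic (Tarski--Seidenberg).
\item A semialgebraic function on an interval is real-analytic outside a finite set.
\item A semialgebraic function that is positive on some interval $(0,\delta)$ is asymptotic to $Cx^\nu$ as $x\downarrow0$, for some $C>0$ and rational $\nu$.
\end{enumerate}

Keep the notation of the previous proof. Let $g_1$ and $g_2$ be differentiable, and suppose that $\mathcal P$ is semialgebraic. The parameters of \eqref{eq:family} are polynomials in $\varepsilon,M,s,t,k$. By (a), the set $\mathcal T$, the functions $t^*$ and $k^*$, and the left side of \eqref{eq:recover} are semialgebraic. The points of $(0,r_1)$ at which that left side is undefined form a countable semialgebraic set, hence a finite set. By (b) and integration of \eqref{eq:recover}, $A_1$ is real-analytic on $(0,r_1)$ outside a finite set. The same holds for $A_2$ on $(0,r_2)$.

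For $m=1,2$, the derivative $\phi_m$ is continuous, since $g_m$ is concave and differentiable. So $\xi_m$ gives positive mass to every open subinterval of $(0,r_m)$. On each interval of analyticity, $\xi_m$ has the analytic density $A_m''$. This density is not identically zero, and so has at most countably many zeros. Since $t^*$ is a bijection, we can choose $s_0$ and $t_0=t^*(s_0)$ such that $\xi_1$ and $\xi_2$ have positive analytic densities near $s_0$ and $t_0$, respectively.

For small $x\ge0$, let $X=(\xi_1-s_0-x)_+$ and $Y=(\xi_2-t_0)_+$. From $\max(XY,k)=XY+(k-XY)_+$, we get
\begin{equation}\label{eq:expansion}
G(s_0+x,t_0,k)=-B_0(x)+B_1(x)k+\int_0^k\p(0<XY\le z)\d z,
\end{equation}
where
$$B_0(x)=(s_0+x)t_0-A_1(s_0+x)A_2(t_0),\qquad B_1(x)=1-p_1(s_0+x)p_2(t_0).$$
Both functions are analytic at $0$, with $B_0(0)=0$, $B_0'(0)>0$ and $B_1(0)>0$.

Write $\asymp$ for a two-sided bound with positive constants. There is an $\eta>0$ such that $X$ and $Y$ have densities $\asymp1$ on $(0,\eta)$, uniformly in small $x$. For $0<z<\eta^2$, the set $\{(u,v)\in(0,\eta)^2:uv\le z\}$ has area $z\{1+\log(\eta^2/z)\}$. If $0<XY\le z$ and one factor is at least $\eta$, then the other lies in $(0,z/\eta]$, which has probability $O(z)$. Hence $\p(0<XY\le z)\asymp z\log(1/z)$ for small $z$. The integral in \eqref{eq:expansion} is therefore $\asymp k^2\log(1/k)$ for small $k>0$, uniformly in small $x$.

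Now set $k=k^*(s_0+x,t_0)$, which tends to zero with $x$ and makes \eqref{eq:expansion} vanish. With $c=B_0'(0)/B_1(0)>0$, we first obtain $k\sim cx$. Since $B_0(x)/B_1(x)=cx+O(x^2)$, it follows that
$$cx-k^*(s_0+x,t_0)\asymp x^2\log(1/x),\qquad x\downarrow0.$$
The left side is semialgebraic, which contradicts (c).

FGM and Huang--Kotz I kernels satisfy the assumptions. For $d\le3$, Theorem \ref{thm:exact} identifies their set $\mathcal P$ with the set of PSMD Bernoulli laws. This is a polytope, because the supermodular functions on $\{0,1\}^d$ form a polyhedral cone.
\end{proof}

\end{document}
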